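\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]

\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\D}{\mathcal{D}^{\alpha}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\At}{\widetilde{A}}

\begin{document}

\begin{frontmatter}
\title{An Averaged Lyapunov Method and the Exact Decay Rate for Fractional Systems with Mittag-Leffler Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For systems with the Atangana--Baleanu derivative of order $0<\alpha<1$, the Lyapunov theorem of Mart\'inez-Fuentes and Delf\'in-Prieto is a sufficient condition for decay like $t^{-\alpha/a}$, where $a$ is the degree of the lower bound on the Lyapunov function. We consider well-posed nonautonomous Lipschitz systems that are differentiable at the origin, uniformly in time. For this class, the same hypotheses, imposed at every initial time, yield the optimal rate $t^{-\alpha}$, with no convexity, smoothness or positive lower bound on the Lyapunov function. For a convex Lyapunov function comparable to a power of the norm, one weighted time average of the Lyapunov inequality is enough, and this averaged condition is necessary and sufficient for local Mittag-Leffler stability with rate $t^{-\alpha}$, uniform in the initial time and linear in the initial datum. Both theorems also hold for the Caputo derivative. As applications we obtain exact excitation conditions for systems with a non-strict quadratic Lyapunov function and for a class of time-varying observers.
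\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

A fractional derivative depends on the whole past of a function. This makes it a natural tool for viscoelastic, diffusive and electrical processes with memory, and it also changes the theory of stability: solutions decay algebraically, and a trajectory cannot be restarted from its present value \cite{diethelm}. The Caputo derivative weights the past by a singular power. Atangana and Baleanu \cite{AB} replaced the power by a Mittag-Leffler function, and the calculus of their operator is developed in \cite{BF}.

The Lyapunov direct method was carried over to Caputo systems by Li, Chen and Podlubny \cite{LCP}, together with the notion of Mittag-Leffler stability. Mart\'inez-Fuentes and Delf\'in-Prieto \cite[Theorem 4.1]{MD} proved its counterpart for the Atangana--Baleanu derivative in the Caputo sense (ABC). If
\begin{equation}\label{old}
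\alpha_1\norm{x}^a\le V(t,x)\le\alpha_2\norm{x}^{ab},\qquad
\D_{t_0}V(t,x(t))\le-\alpha_3\norm{x(t)}^{ab},
\end{equation}
then $\norm{x(t)}$ is at most a constant times $\norm{x_0}^b E_\alpha(-\lambda (t-t_0)^\alpha)^{1/a}$. A quadratic $V$ therefore certifies the rate $t^{-\alpha/2}$.

For Caputo systems more is known. Convex Lyapunov functions with power bounds are treated in \cite{TT,CTT}, and converse theorems are given in \cite{GDconverse}. Shi and Zhou \cite{SZ} recently proved the theorem with class-$\mathcal K$ bounds and found the exact decay of the scalar comparison equation. Under \eqref{old}, however, that equation gives $V=O(t^{-\alpha})$, and the root $1/a$ remains.

No nontrivial solution of a Lipschitz system decays at a power rate faster than $t^{-\alpha}$ \cite[Theorem 6]{CTT}. This rate is known to be attained in two situations. When the vector field is strictly dissipative for a norm, one can estimate the norm instead of its square, as Vergara and Zacher do \cite{VZ}; see also \cite{ignat} on energy methods and optimal decay. When the system is autonomous and its Jacobian satisfies Matignon's sector condition \cite{matignon}, one can linearize \cite[Theorem 12]{CTT}. For small time-dependent perturbations of constant matrices, convergence is proved in \cite{CDT,GDrobust}.

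The integer-order theory suggests that much more should be true. For linear time-varying equations, uniform asymptotic stability is automatically exponential \cite{khalil}, and an integral bound on the solutions has the same effect, by Datko's theorem \cite{datko}. Moreover, a Lyapunov function only has to decrease over time windows, as Aeyels and Peuteman showed \cite{AP}. The proofs restart the trajectory. Analogues for Volterra equations \cite{miller,HM} assume stability with respect to all bounded histories, whereas a fractional initial value problem provides only constant histories.

The objective of this paper is to overcome this difficulty. We show that a solution of a linear fractional system is an exact \emph{average} of restarted solutions, each issuing from an average of its own past (Lemma \ref{restart}). Under the standing assumptions (H1)--(H3) of Section \ref{systems}, namely a Lipschitz bound, well-posedness and uniform differentiability at the origin, this has three consequences.

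First, an averaged Lyapunov inequality for a convex function of power growth is necessary and sufficient for the local estimate
\[
\norm{x(t)}\le M\norm{x_0}E_\alpha\left(-(t-t_0)^\alpha\right),
\]
uniformly in $t_0$ (Theorem \ref{main}). The function can be prescribed in advance, and the inequality can be tested on windows of finite length. The criterion covers stable systems for which no function satisfies \eqref{old}.

Second, the hypotheses \eqref{old}, assumed for every $t_0$, already imply this estimate (Theorem \ref{pointwise}). Thus both exponents $b$ and $1/a$ are replaced by $1$. The function $V\ge0$ may be nonconvex and time-dependent, and its lower bound is not needed. Compared with \cite{MD}, we add (H1)--(H3) and the uniformity in $t_0$. Example \ref{ex-single} shows that the latter cannot be omitted.

Third, for a quadratic Lyapunov function the strict dissipation can be replaced by an exact excitation condition (Theorem \ref{weak}), which we apply to observers. To our knowledge, these three theorems are new for time-varying Caputo systems as well.

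\section{Derivatives with Mittag-Leffler Kernel and a Product Formula}

This section fixes the meaning of the derivative and proves the identity on which the rest depends. Throughout, $0<\alpha<1$, all functions are Borel measurable, and $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm.

\begin{definition}
For $\beta>0$ let $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ if $t>0$ and $k_\beta(t)=0$ if $t\le0$. The Riemann--Liouville integral and the Mittag-Leffler functions are
\[
I^\beta_{t_0}h(t)=\int_{t_0}^tk_\beta(t-\tau)h(\tau)\,d\tau,\qquad
E_{\alpha,\beta}(z)=\sum_{j=0}^\infty\frac{z^j}{\Gamma(\alpha j+\beta)},\qquad E_\alpha=E_{\alpha,1}.
\]
\end{definition}

We use the following standard facts \cite{diethelm,GKMR}. For $\lambda>0$ and locally bounded $h$, the solution of $u=u_0+I^\alpha_{t_0}(h-\lambda u)$ is
\begin{equation}\label{voc}
u(t)=u_0E_\alpha\left(-\lambda(t-t_0)^\alpha\right)+\int_{t_0}^te_\lambda(t-\tau)h(\tau)\,d\tau,
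\end{equation}
where $e_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)\ge0$ and $\lambda e_\lambda(t)=-\frac{d}{dt}E_\alpha(-\lambda t^\alpha)$. Gronwall's inequality states that a bounded $u\ge0$ with $u\le K+\lambda I^\alpha_{t_0}u$ satisfies $u(t)\le KE_\alpha(\lambda(t-t_0)^\alpha)$, and this bound is of exponential order. Finally, by \cite[Theorem 4]{simon},
\begin{equation}\label{simon}
\frac1{1+\Gamma(1-\alpha)u}\le E_\alpha(-u)\le\frac1{1+u/\Gamma(1+\alpha)},\qquad u\ge0.
\end{equation}
Hence $E_\alpha(-\lambda t^\alpha)$ is comparable to $(1+t)^{-\alpha}$ for each $\lambda>0$.

With a normalization constant $B(\alpha)>0$, the ABC derivative of an absolutely continuous function is \cite{AB}
\begin{equation}\label{ABC}
\frac{B(\alpha)}{1-\alpha}\int_{t_0}^tx'(\tau)E_\alpha\Big(-\frac{\alpha}{1-\alpha}(t-\tau)^\alpha\Big)\,d\tau .
\end{equation}
This expression vanishes at $t=t_0$. Read literally, an equation with this derivative admits only initial values at which the vector field vanishes \cite{DGGS}, and \eqref{old} forces $x(t_0)=0$. We therefore work with the integrated form, which is the equation solved by the Laplace transform computations of \cite{MD}; compare \cite{AlB}.

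\begin{definition}\label{def-D}
Let $\varepsilon\ge0$ and $\rho>0$. For locally bounded $x$ and $h$ on an interval with left endpoint $t_0$, we write $\D_{t_0}x=h$ \emph{with datum} $x_0$ if
\[
x(t)=x_0+\varepsilon h(t)+\rho I^\alpha_{t_0}h(t)
\]
at every point of the interval. The \emph{ABC case} is $\varepsilon=(1-\alpha)/B(\alpha)$, $\rho=\alpha/B(\alpha)$. The \emph{Caputo case} is $\varepsilon=0$, $\rho=1$. The continuous function
\[
y=x-\varepsilon h=x_0+\rho I^\alpha_{t_0}h
\]
is called the \emph{regular part} of $x$. We extend both $x$ and $y$ by the constant $x_0$ to $t<t_0$.
\end{definition}

\begin{lemma}\label{regular}
Let $\varpi$ be the probability measure on $[0,\infty)$ with density $\mu e_\mu$, $\mu=\rho/\varepsilon$, if $\varepsilon>0$, and the unit mass at $0$ if $\varepsilon=0$. Then
\[
y(t)=(\varpi*x)(t):=\int_{[0,\infty)}x(t-u)\,\varpi(du).
\]
\end{lemma}

\begin{proof}
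If $\varepsilon=0$, then $y=x$. Otherwise $h=(x-y)/\varepsilon$, so $y=x_0+I^\alpha_{t_0}(\mu x-\mu y)$. Apply \eqref{voc} and note that $\varpi((u,\infty))=E_\alpha(-\mu u^\alpha)$.
\end{proof}

\begin{rem}\label{rem-D}
For $\varepsilon>0$ the computation can be reversed, so every locally bounded $x$ with a given datum has the derivative $\D_{t_0}x=(x-\varpi*x)/\varepsilon$. In the ABC case, an integration by parts turns this into \eqref{ABC} whenever $x$ is absolutely continuous and $x(t_0)=x_0$.
\end{rem}

We need a second average over the past.

\begin{definition}
For $s\le r$ and $y$ bounded on $(-\infty,r]$, the \emph{memory mean} is
\[
\Mem_sy(r)=\alpha\,y(r)+\int_0^\infty y\big(s-(r-s)\zeta\big)\psi(\zeta)\,d\zeta,\qquad
\psi(\zeta)=\frac{\sin\pi\alpha}{\pi}\,\frac{\zeta^{1-\alpha}}{(1+\zeta)^2}.
\]
The same formula defines $\Mem_s y$ for any nonnegative $y$.
\end{definition}

Since $\int_0^\infty\psi=\frac{\sin\pi\alpha}{\pi}\Gamma(2-\alpha)\Gamma(\alpha)=1-\alpha$, the memory mean is an average with respect to a probability measure.

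\begin{lemma}\label{product}
Let $h$ be locally bounded, and let $y=x_0+I^\alpha_{t_0}h$, with $y=x_0$ before $t_0$. Then, for $t_0\le s\le t$,
\begin{equation}\label{eq-product}
(t-s)\,y(t)=\int_s^t\Mem_sy(r)\,dr+I^\alpha_s\big[(\cdot-s)h\big](t).
\end{equation}
\end{lemma}

\begin{proof}
The constant $x_0$ contributes $(t-s)x_0$ to both sides. Put $y_\tau=k_\alpha(\cdot-\tau)$, so that $y=x_0+\int_{t_0}^\infty y_\tau h(\tau)\,d\tau$. All kernels are nonnegative, so by Fubini's theorem it suffices to prove
\begin{equation}\label{kernel}
(t-s)\,y_\tau(t)=\int_s^t\Mem_sy_\tau(r)\,dr+\max\{\tau-s,0\}\,y_\tau(t).
\end{equation}
If $\tau\ge s$, then $y_\tau$ vanishes on $(-\infty,s]$ and $\Mem_sy_\tau=\alpha y_\tau$. In this case \eqref{kernel} is the identity $uk_\alpha(u)=\alpha k_{\alpha+1}(u)$ with $u=t-\tau$.

Now let $\ell=s-\tau>0$ and $\sigma=r-s>0$. We substitute $\zeta=\ell u/\sigma$ and use Euler's integral
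\[
\int_0^1\frac{u^{1-\alpha}(1-u)^{\alpha-1}}{(1+qu)^2}\,du=\Gamma(2-\alpha)\Gamma(\alpha)(1+q)^{\alpha-2}
\]
with $q=\ell/\sigma$. This gives
\begin{align*}
\int_0^\infty k_\alpha(\ell-\sigma\zeta)\psi(\zeta)\,d\zeta
&=\frac{\sin\pi\alpha}{\pi\Gamma(\alpha)}\,\ell\sigma^{\alpha-2}\int_0^1\frac{u^{1-\alpha}(1-u)^{\alpha-1}}{(1+\ell u/\sigma)^2}\,du\\
&=\frac{(1-\alpha)\,\ell\,(\sigma+\ell)^{\alpha-2}}{\Gamma(\alpha)}.
\end{align*}
Consequently
\[
\Mem_sy_\tau(s+\sigma)=\frac{(\alpha\sigma+\ell)(\sigma+\ell)^{\alpha-2}}{\Gamma(\alpha)}=\frac{d}{d\sigma}\big[\sigma k_\alpha(\sigma+\ell)\big].
\]
Integration over $0<\sigma<t-s$ yields \eqref{kernel}.
\end{proof}

\section{On Nonautonomous Fractional-Order Systems and Their Rate of Decay}\label{systems}

Let $\Omega\subset\R^n$ be a domain containing the origin, and let $f:[0,\infty)\times\Omega\to\R^n$. We study
\begin{equation}\label{system}
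\D_{t_0}x(t)=f(t,x(t))\quad\text{with datum }x_0,\qquad t_0\ge0.
\end{equation}
Put $F_t(x)=x-\varepsilon f(t,x)$. The following assumptions are in force from now on, with a constant $L\ge1$ independent of $t$.
\begin{itemize}
\item[(H1)] $f(t,0)=0$ and $\norm{f(t,x)-f(t,x')}\le L\norm{x-x'}$ on $\Omega$.
\item[(H2)] $\norm{x-x'}\le L\norm{F_t(x)-F_t(x')}$ on $\Omega$.
\item[(H3)] There are matrices $A(t)$ with $\sup_{t\ge0}\norm{f(t,x)-A(t)x}=o(\norm{x})$ as $x\to0$.
\end{itemize}
For $\varepsilon>0$ the equation is implicit in $x(t)$, and (H2) makes it well posed. After enlarging $L$, (H2) holds in the Caputo case, and also whenever $\varepsilon$ times the Lipschitz constant of $f$ is less than one. No continuity, periodicity or slow variation of $A(t)$ is assumed. We write $\Lambda=\rho L^2$. The letter $K$ denotes constants that may change from line to line and do not depend on the initial time or the datum.

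\begin{definition}\label{def-ML}
The origin is \emph{uniformly Mittag-Leffler stable with exponent one} if there are $d,M>0$ such that, for all $t_0\ge0$ and $\norm{x_0}<d$, the solution exists on $[t_0,\infty)$ and
\begin{equation}\label{ML}
\norm{x(t)}\le M\norm{x_0}E_\alpha\left(-(t-t_0)^\alpha\right).
\end{equation}
\end{definition}

\begin{lemma}\label{exist}
Solutions of \eqref{system} are unique. Together with their regular parts they satisfy
\begin{equation}\label{apriori}
\norm{x}\le L\norm{y},\qquad \norm{y}\le(1+\varepsilon L)\norm{x},\qquad
\norm{y(t)}\le\norm{x_0}E_\alpha\left(\Lambda(t-t_0)^\alpha\right).
\end{equation}
There is $d_0>0$ such that, if $\norm{x_0}<d_0$, the solution exists up to and including the first time at which $\norm{y}=d_0$, and for all time if there is no such time.
\end{lemma}

\begin{proof}
We have $y(t)=F_t(x(t))$, which gives the first two inequalities. The system is equivalent to
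\[
y=x_0+I^\alpha_{t_0}\big[\rho f\big(\cdot,F_\cdot^{-1}(y)\big)\big],
\]
whose vector field is $\Lambda$-Lipschitz and vanishes at $0$. Gronwall's inequality gives uniqueness and the third inequality.

Choose a closed ball of radius $d$ about $0$ inside $\Omega$. By invariance of domain, $F_t$ maps its interior onto an open neighborhood of $0$. By (H2), the boundary of that neighborhood has distance at least $d/L$ from $0$. Thus $F_t^{-1}(y)$ is defined for $\norm{y}\le d_0:=d/(2L)$. It is measurable in $t$, because it lies in a compact set $S\subset\Omega$ exactly when $\inf_{x\in S}\norm{F_t(x)-y}=0$. Extend the vector field from the ball $\norm y\le d_0$ by radial retraction and apply Picard iteration.
\end{proof}

By (H1)--(H3), the matrices
\[
R(t)=(\Id-\varepsilon A(t))^{-1},\qquad \At(t)=\rho A(t)R(t)
\]
exist, with $\norm{A}\le L$, $\norm{R}\le L$ and $\norm{\At}\le\Lambda$. For locally bounded $g$, the linear system
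\begin{equation}\label{linear}
\D_{t_0}x=A(t)x+g(t)\quad\text{with datum }x_0
\end{equation}
is equivalent to
\begin{equation}\label{lineary}
y=x_0+I^\alpha_{t_0}\big(\At y+\rho Rg\big),\qquad x=R(y+\varepsilon g).
\end{equation}
For $t\ge s\ge0$, define $\Psi(t,s)$ and $\Phi(t,s)$ by
\[
\Psi(\cdot,s)=\Id+I^\alpha_s\big[\At\,\Psi(\cdot,s)\big],\qquad \Phi(t,s)=R(t)\Psi(t,s).
\]
Thus $\Phi(\cdot,s)\xi$ is the unforced solution whose memory starts at time $s$ with datum $\xi$. The Picard series shows that $\Psi$ is jointly measurable, and
\begin{equation}\label{PhiPsi}
\norm{\Phi}\le L\norm{\Psi},\qquad\norm{\Psi}\le(1+\varepsilon L)\norm{\Phi},\qquad
\norm{\Psi(t,s)}\le E_\alpha\left(\Lambda(t-s)^\alpha\right).
\end{equation}

\begin{lemma}\label{limit}
Fix $s\ge0$, $0<T<\infty$ and $\xi\in\R^n$. For small $\eta>0$, the solution $x_\eta$ of \eqref{system} with $t_0=s$ and datum $\eta\xi$ exists on $[s,s+T]$, and $x_\eta/\eta\to\Phi(\cdot,s)\xi$ uniformly there as $\eta\to0$.
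\end{lemma}

\begin{proof}
Lemma \ref{exist} gives existence and $x_\eta=O(\eta)$. The difference $x_\eta/\eta-\Phi(\cdot,s)\xi$ solves \eqref{linear} with datum $0$ and $g=(f(\cdot,x_\eta)-Ax_\eta)/\eta$. By (H3), $g\to0$ uniformly. Apply Gronwall's inequality to \eqref{lineary}.
\end{proof}

The relation $x(t)=\Phi(t,r)x(r)$ fails for fractional systems. The next lemma is its replacement.

\begin{lemma}[Restart formula]\label{restart}
Let $x$ solve \eqref{linear}, with regular part $y$. For $t_0\le s\le t$,
\begin{equation}\label{restarty}
(t-s)\,y(t)=\int_s^t\Psi(t,r)\,\Mem_sy(r)\,dr+w_s(t),
\end{equation}
where $\norm{w_s(t)}\le K_T\sup_{[s,t]}\norm{g}$ whenever $t-s\le T$. In particular, if $g=0$ and $t>s$, then
\begin{equation}\label{restartx}
x(t)=\frac1{t-s}\int_s^t\Phi(t,r)\,\Mem_sy(r)\,dr.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{lineary} and Lemma \ref{product}, the function $z(t)=(t-s)y(t)$ satisfies
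\[
z(t)=\int_s^t\Mem_sy(r)\,dr+I^\alpha_s\big[\At z+\rho(\cdot-s)Rg\big](t).
\]
By the definition of $\Psi$ and Fubini's theorem, the integral in \eqref{restarty} satisfies the same equation without the term containing $g$. The difference $w_s$ therefore solves $w_s=I^\alpha_s[\At w_s+\rho(\cdot-s)Rg]$, and Gronwall's inequality bounds it. Multiplication by $R(t)$ gives \eqref{restartx}.
\end{proof}

\begin{rem}
Taking $s=t_0$ and $g=0$, we obtain
\[
(t-s)\Psi(t,s)=\int_s^t\Psi(t,r)\big[\alpha\Psi(r,s)+(1-\alpha)\Id\big]\,dr .
\]
At $\alpha=1$ this is the integrated composition law of a transition matrix. For constant generators, other functional equations replacing the semigroup law appear in \cite{CL,PL}. What we use below is that \eqref{restartx} allows variable coefficients and has positive weights of total mass one.
\end{rem}

We can now show that uniform decay in the mean, however slow, implies decay at the rate $t^{-\alpha}$.

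\begin{thm}\label{rate}
Assume that
\begin{equation}\label{cesaro}
\lim_{T\to\infty}\ \sup_{s\ge0}\ \frac1T\int_s^{s+T}\norm{\Phi(t,s)}\,dt=0.
\end{equation}
Then there is $M_0$ with the following property. If $t_0\ge0$, $0\le\gamma\le\alpha$ and $\norm{g(t)}\le G(1+t-t_0)^{-\gamma}$, the solution of \eqref{linear} satisfies
\begin{equation}\label{forced}
\norm{x(t)}\le M_0\norm{x_0}(1+t-t_0)^{-\alpha}+M_0G(1+t-t_0)^{-\gamma}.
\end{equation}
\end{thm}

\begin{proof}
The assumptions are uniform in time, so we may take $t_0=0$. By superposition it suffices to prove $\norm{x(t)}\le K(\norm{x_0}+G)(1+t)^{-\gamma}$, since for the unforced part we may choose $\gamma=\alpha$.

Let $\delta>0$ be a number depending only on $\alpha$, fixed below. By \eqref{cesaro} and \eqref{PhiPsi} there is $T>0$ such that
\begin{equation}\label{small}
\int_r^{r+2T}\norm{\Psi(t,r)}\,dt\le\delta T\qquad\text{for all }r\ge0.
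\end{equation}
For $j\in\mathbb Z$ put
\[
J_j=[jT,(j+1)T),\qquad m_j=\frac1T\int_{J_j}\norm{y},\qquad S_j=\sum_{i\ge0}\frac{m_{j-i}}{(1+i)^{1+\alpha}}.
\]
Note that $m_j=\norm{x_0}$ for $j<0$.

Let $j\ge1$ and $s=(j-1)T$. A change of variables gives
\[
\int_s^{s+2T}\norm{\Mem_sy(r)}\,dr\le\alpha\int_s^{s+2T}\norm{y}+\int_0^\infty\norm{y(s-u)}\int_{u/(2T)}^\infty\frac{\psi(\zeta)}{\zeta}\,d\zeta\,du .
\]
The function $\psi(\zeta)/\zeta$ is integrable at $0$ and is $O(\zeta^{-2-\alpha})$ at infinity. The inner integral is therefore $O((1+u/T)^{-1-\alpha})$, and
\begin{equation}\label{meanbound}
\int_s^{s+2T}\norm{\Mem_sy(r)}\,dr\le K_0TS_j,
\end{equation}
where $K_0$ depends only on $\alpha$. For $t\in J_j$ we have $T\le t-s\le2T$, so \eqref{restarty} gives
\begin{equation}\label{point}
T\norm{y(t)}\le\int_s^t\norm{\Psi(t,r)}\norm{\Mem_sy(r)}\,dr+KG(1+j)^{-\gamma}.
\end{equation}
Here and below $K$ may depend on $T$. Integrate over $t\in J_j$, exchange the integrals, and use \eqref{small} and \eqref{meanbound}. The result is
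\begin{equation}\label{recursion}
m_j\le\delta K_0S_j+KG(1+j)^{-\gamma},\qquad j\ge1.
\end{equation}
On $J_0$, Gronwall's inequality gives $\norm y\le K(\norm{x_0}+G)$.

Fix $l\ge1$ and put $N=\max_{0\le j\le l}(1+j)^\gamma m_j$. Let $1\le j\le l$. For $i\le j/2$ we have $m_{j-i}\le2N(1+j)^{-\gamma}$. For $i>j/2$ we have $m_{j-i}\le N+\norm{x_0}$, and the corresponding weights in $S_j$ add up to $O((1+j)^{-\alpha})$. As $\gamma\le\alpha$, it follows that
\begin{equation}\label{Sj}
S_j\le K_1(N+\norm{x_0})(1+j)^{-\gamma},
\end{equation}
where $K_1$ depends only on $\alpha$. Choose $\delta=1/(2K_0K_1)$. Then \eqref{recursion} and the bound on $J_0$ give $N\le N/2+K(\norm{x_0}+G)$. Hence $N\le K(\norm{x_0}+G)$, independently of $l$.

Finally, $\norm{\Psi(t,r)}\le E_\alpha(\Lambda(2T)^\alpha)$ in \eqref{point}. Together with \eqref{meanbound} and \eqref{Sj}, this gives $\norm{y(t)}\le K(\norm{x_0}+G)(1+j)^{-\gamma}$ on $J_j$. Since $x=R(y+\varepsilon g)$, the proof is complete.
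\end{proof}

The passage to the nonlinear system uses a weighted supremum norm, as in the autonomous case \cite{CTT}.

\begin{cor}\label{nonlinear}
Assume \eqref{cesaro}. There is $d_1>0$ such that for each $T_*\ge0$ there is $M_*$ with the following property. If a solution of \eqref{system} on $[t_0,\tau]$ satisfies $\norm{x(t)}\le d_1$ for $t_0+T_*\le t\le\tau$, then
\[
\norm{x(t)}\le M_*\norm{x_0}(1+t-t_0)^{-\alpha}\qquad\text{on }[t_0,\tau].
\]
Moreover, the origin is uniformly Mittag-Leffler stable with exponent one.
\end{cor}

\begin{proof}
By (H3), choose $d_1$ so that $\norm{f(t,x)-A(t)x}\le\norm{x}/(2M_0)$ for $\norm x\le d_1$. Put $g=f(\cdot,x)-Ax$ on $[t_0,\tau]$ and $g=0$ afterwards. Let
\[
N=\sup_{t_0\le t\le\tau}(1+t-t_0)^\alpha\norm{x(t)}<\infty.
\]
For $t\le t_0+T_*$ we have $\norm{g(t)}\le K\norm{x_0}$ by (H1) and \eqref{apriori}. Hence Theorem \ref{rate} applies with $\gamma=\alpha$ and $G=K\norm{x_0}+N/(2M_0)$, where $K$ depends on $T_*$. It gives $N\le K\norm{x_0}+N/2$, which is the first assertion.

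Now take $T_*=0$ and $d_2=\min\{d_0,d_1/L\}$. Suppose that $\norm{x_0}<d_2$ and $(1+\varepsilon L)M_*\norm{x_0}<d_2$. If $\norm y$ reached $d_2$ at a first time $\tau$, then $\norm x\le d_1$ on $[t_0,\tau]$, and so $\norm{y(\tau)}\le(1+\varepsilon L)M_*\norm{x_0}<d_2$. This is a contradiction. The solution is therefore global and bounded by $d_1$, and \eqref{ML} follows from the first assertion and \eqref{simon}.
\end{proof}

\section{An Averaged Lyapunov Direct Method for ABC and Caputo Systems}

We now ask a Lyapunov function to decrease only on average, measured from the initial time. The following weights are allowed.

\begin{definition}
Let $c\ge0$ and $0<T\le\infty$, with $c>0$ if $T=\infty$. The corresponding \emph{weight} is $\omega(u)=e^{-cu}$ for $0\le u\le T$ and $\omega(u)=0$ for $u>T$. We write
\[
\omega_0=\int_0^\infty\omega(u)\,du,\qquad\omega_1=\int_0^\infty u\,\omega(u)\,du .
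\]
\end{definition}

Every weight satisfies $\omega(u+u')\le\omega(u)\omega(u')$. The ratio $\omega_1/\omega_0$ equals $1/c$ if $T=\infty$, and $T/2$ if $c=0$.

\begin{thm}\label{main}
Assume {\rm(H1)--(H3)}. Let $p\ge1$, and let $V:\R^n\to\R$ be any convex function with $\alpha_1\norm x^p\le V(x)\le\alpha_2\norm x^p$, where $\alpha_1,\alpha_2>0$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There are a weight $\omega$ and constants $0<\kappa<\omega_1/\omega_0$ and $d>0$ such that
\begin{equation}\label{averaged}
\int_{t_0}^{\tau}\omega(t-t_0)V(x(t))\,dt\le\kappa V(x_0)
\end{equation}
for every solution of \eqref{system} on an interval $[t_0,\tau]$ with $t_0\ge0$ and $\norm{x_0}<d$.
\item[\rm(b)] The origin is uniformly Mittag-Leffler stable with exponent one.
\item[\rm(c)] There are $d>0$ and a function $\beta$, with $\beta(u)\to0$ as $u\to\infty$, such that $\norm{x(t)}\le\beta(t-t_0)\norm{x_0}$ for every solution with $t_0\ge0$ and $\norm{x_0}<d$.
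\item[\rm(d)] The linearization satisfies \eqref{cesaro}.
\end{itemize}
If they hold, then {\rm(a)} holds with $c=0$ and any sufficiently large finite $T$, and also with $T=\infty$ and any sufficiently small $c>0$.
\end{thm}

\begin{proof}
Clearly (b) implies (c). If (c) holds, Lemma \ref{limit} gives $\norm{\Phi(t,s)}\le\beta(t-s)$. For bounded $t-s$ we also have \eqref{PhiPsi}, so (d) follows. Corollary \ref{nonlinear} shows that (d) implies (b). If (b) holds, then \eqref{averaged} is true with
\[
\kappa=\frac{\alpha_2}{\alpha_1}M^p\int_0^\infty\omega(u)E_\alpha(-u^\alpha)^p\,du .
\]
For $c=0$ this is $o(T)$ as $T\to\infty$, and for $T=\infty$ it is $o(1/c)$ as $c\to0$. This proves (a) and the last assertion. It remains to show that (a) implies (d).

\emph{Step 1: linearization.} We may assume $T<\infty$. Indeed, truncating an exponential weight at a large time preserves \eqref{averaged} and the strict inequality $\kappa<\omega_1/\omega_0$. The convex functions $\eta^{-p}V(\eta\,\cdot)$ obey the same bounds as $V$, so they are Lipschitz on bounded sets, uniformly in $\eta$. Along some sequence $\eta\to0$ they converge locally uniformly to a convex function $W$ with the same bounds. Apply \eqref{averaged} with $x_0=\eta\xi$, divide by $\eta^p$, and use Lemma \ref{limit}. We obtain
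\begin{equation}\label{averagedlin}
\int_r^\infty\omega(t-r)\,W\big(\Phi(t,r)\xi\big)\,dt\le\kappa W(\xi),\qquad r\ge0,\ \xi\in\R^n.
\end{equation}

\emph{Step 2: the memory mean.} Fix an initial time, which we translate to $0$, and a datum $\xi$. Let $x=\Phi(\cdot,0)\xi$, let $y$ be its regular part, and put $v=W(x)$. Thus $v=W(\xi)$ at negative times.

Let $Y$ and $Z$ be independent random variables, where $Y$ has law $\varpi$, and $Z$ has an atom of mass $\alpha$ at $0$ and density $\psi(z-1)$ on $z>1$. By Lemma \ref{regular},
\[
\Mem_{r-\sigma}y(r)=\mathbb E\,x(r-\sigma Z-Y),\qquad\sigma\ge0.
\]
For $u\ge0$ we have $\int_0^\tau v(r-u)\,dr\le\int_0^\tau v+\min\{\tau,u\}W(\xi)$. Hence Jensen's inequality gives, for $0\le\sigma\le T\le\tau$,
\begin{equation}\label{jensen}
\int_\sigma^\tau W\big(\Mem_{r-\sigma}y(r)\big)\,dr\le\int_0^\tau v+q(\tau)W(\xi),
\end{equation}
where $q(\tau)=\mathbb E\min\{\tau,TZ+Y\}$. By dominated convergence, $q(\tau)/\tau\to0$ as $\tau\to\infty$.

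\emph{Step 3: restarting.} Jensen's inequality, applied to \eqref{restartx}, gives
\[
(t-s)\,v(t)\le\int_s^tW\big(\Phi(t,r)\Mem_sy(r)\big)\,dr .
\]
Multiply by $\omega(t-s)$ and integrate over $0\le s\le t\le\tau$, where $\tau\ge T$. The left side becomes at least $\omega_1\int_T^\tau v$. On the right side use $\omega(t-s)\le\omega(t-r)\omega(r-s)$, and integrate first in $t$ by means of \eqref{averagedlin}. With $\sigma=r-s$ and \eqref{jensen} we get
\begin{align*}
\omega_1\int_T^\tau v&\le\kappa\int_0^T\omega(\sigma)\int_\sigma^\tau W\big(\Mem_{r-\sigma}y(r)\big)\,dr\,d\sigma\\
&\le\kappa\omega_0\Big(\int_0^\tau v+q(\tau)W(\xi)\Big).
\end{align*}
Now $\kappa\omega_0<\omega_1$, and $\int_0^Tv\le K\norm\xi^p$ by \eqref{PhiPsi}. Hence $\int_0^\tau v\le K(1+q(\tau))\norm\xi^p$. Neither $K$ nor $q$ depends on the initial time. By H\"older's inequality,
\[
\sup_{s\ge0}\frac1\tau\int_s^{s+\tau}\norm{\Phi(t,s)\xi}\,dt\le K\Big(\frac{1+q(\tau)}{\tau}\Big)^{1/p}\norm\xi .
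\]
Summing over an orthonormal basis of $\R^n$ proves (d).
\end{proof}

\begin{rem}
Let $v(t)=V(x(t))$ and $h=\D_{t_0}v$, and suppose that their Laplace transforms in the variable $t-t_0$ converge absolutely at $c>0$. Then
\[
\hat v(c)=V(x_0)/c+(\varepsilon+\rho c^{-\alpha})\hat h(c).
\]
For $T=\infty$, condition (a) therefore says that $\hat h(c)\le-\lambda\hat v(c)$ for some fixed $\lambda>0$. The proof in \cite{MD} uses $h\le-\lambda v$ at every time. Here that inequality is needed only at a single point of the Laplace domain. The threshold $\kappa<1/c$ cannot be relaxed, because $f=0$ satisfies \eqref{averaged} with $\kappa=1/c$. For $c=0$, the test is that the mean of $V$ over the first $T$ units of time is at most a fixed fraction, less than $1/2$, of its initial value.
\end{rem}

We return to the pointwise inequality \eqref{old}, with $p=ab$. No convexity is needed in this case.

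\begin{thm}\label{pointwise}
Assume {\rm(H1)--(H3)}. Let $p,\alpha_2,\alpha_3>0$, let $U\subset\Omega$ be a neighborhood of the origin, and let $V:[0,\infty)\times\Omega\to\R$ satisfy $0\le V(t,x)\le\alpha_2\norm x^p$. Suppose that
\begin{equation}\label{ineq}
\D_{t_0}V(t,x(t))\le-\alpha_3\norm{x(t)}^p,\qquad\text{with datum }V(t_0,x_0),
\end{equation}
along every solution of \eqref{system} with $t_0\ge0$ and $x_0\in U$. Then the origin is uniformly Mittag-Leffler stable with exponent one.

If in addition $U$ is bounded and $V(t,x)\ge\alpha_1\norm x^a$ for some $\alpha_1,a>0$, then \eqref{ML} holds, with one constant $M$, along every solution with $x_0\in U$.
\end{thm}

\begin{proof}
By Definition \ref{def-D}, \eqref{ineq} and $V\ge0$, we have $\rho\alpha_3I^\alpha_{t_0}\norm x^p\le\alpha_2\norm{x_0}^p$. Let $y=\Psi(\cdot,s)\xi$ with $\norm\xi=1$. Lemma \ref{limit} and \eqref{PhiPsi} give
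\begin{equation}\label{Ialpha}
I^\alpha_s\norm y^p(t)\le K,\qquad t\ge s.
\end{equation}
Since $k_\alpha$ is decreasing on $(0,\infty)$, it follows that
\begin{equation}\label{pmean}
\frac1T\int_s^{s+T}\norm y^p\le K\Gamma(\alpha)T^{-\alpha}.
\end{equation}
For $p\ge1$ this implies \eqref{cesaro} by H\"older's inequality. For $p<1$ it implies \eqref{cesaro} once we know that $y$ is bounded, uniformly in $s$ and $\xi$.

To prove this bound, let $\norm y$ attain its maximum $N$ over an interval $[s,\tau]$ at the point $t$. From $y=\xi+I^\alpha_s(\At y)$ we get
\[
\norm{y(t)-y(t')}\le2\Lambda Nk_{\alpha+1}(t-t'),\qquad s\le t'\le t.
\]
Define $\ell$ by $4\Lambda k_{\alpha+1}(\ell)=1$. If $t\le s+\ell$, then $N\le E_\alpha(\Lambda\ell^\alpha)$. Otherwise $\norm y\ge N/2$ on $[t-\ell,t]$, and \eqref{Ialpha} gives $(N/2)^pk_{\alpha+1}(\ell)\le K$. Thus \eqref{cesaro} holds for all $p>0$, and Corollary \ref{nonlinear} proves the first assertion.

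For the second assertion we use the estimate of \cite{MD}, which we recall in our notation. Let $v=V(\cdot,x)$, $h=\D_{t_0}v$ and $\lambda=\alpha_3/\alpha_2$, and let $u=v-\varepsilon h$ be the regular part of $v$. From $h\le-\lambda v\le0$ we get $v\le u$ and $\rho h\le-\lambda'u$, where $\lambda'=\rho\lambda/(1+\varepsilon\lambda)$. By \eqref{voc},
\[
\alpha_1\norm{x(t)}^a\le u(t)\le\alpha_2\norm{x_0}^pE_\alpha\left(-\lambda'(t-t_0)^\alpha\right).
\]
Hence there is $T_*$, independent of $t_0$ and of $x_0\in U$, such that $\norm{x(t)}\le d_1$ for $t\ge t_0+T_*$. Apply Corollary \ref{nonlinear} and \eqref{simon}.
\end{proof}

We close the section by showing in what sense these theorems are sharp.

\begin{rem}
The rate cannot be improved. Every global solution satisfies
\[
\limsup_{t\to\infty}\,(t-t_0)^\alpha\norm{x(t)}\ge\frac{\norm{x_0}}{\rho L\,\Gamma(1-\alpha)} .
\]
The argument is that of \cite[Theorem 6]{CTT}. If the upper limit is less than a finite number $N$, then $y(t)\to0$. Let $t\to\infty$ in $\norm{x_0}\le\norm{y(t)}+\rho LI^\alpha_{t_0}\norm x(t)$. A bounded time interval contributes nothing in the limit, and $I^\alpha_{t_0}(\cdot-t_0)^{-\alpha}=\Gamma(1-\alpha)$. Hence $\norm{x_0}\le\rho L\Gamma(1-\alpha)N$.
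\end{rem}

\begin{example}\label{ex-single}
One initial time is not enough in Theorem \ref{pointwise}. Let $\varepsilon>0$ and $p>1$. The function
\[
v(t)=\frac1{1+\varepsilon}E_\alpha\Big(-\frac{\rho\,t^\alpha}{1+\varepsilon}\Big)
\]
solves $\D_0v=-v$ with datum $1$. Put $\phi=v^{1/p}$, also with datum $1$, and $A(t)=\D_0\phi(t)/\phi(t)$. Monotonicity, Jensen's inequality and Lemma \ref{regular} give
\[
\phi\le\varpi*\phi\le(\varpi*v)^{1/p}=(1+\varepsilon)^{1/p}\phi .
\]
By Remark \ref{rem-D}, $A$ is bounded and nonpositive, so $f(t,x)=A(t)x$ satisfies (H1)--(H3). For $t_0=0$ the solutions are $x_0\phi$, and $V=|x|^p$ satisfies \eqref{ineq} with $\alpha_3=1$. These solutions decay only like $t^{-\alpha/p}$.
\end{example}

\begin{example}
Theorem \ref{main} applies to systems that admit no function as in \eqref{old}. Let $\varepsilon>0$, identify $\R^2$ with $\mathbb C$, and take $f(x)=ix/(\rho+i\varepsilon)$. Then $R=1+i\varepsilon/\rho$ and $\At=i$. By Matignon's theorem \cite{matignon}, $\Psi(t,s)=E_\alpha(i(t-s)^\alpha)\to0$ as $t-s\to\infty$, because $\arg i>\alpha\pi/2$. So (a)--(d) hold.

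Suppose that some $V$ with $0\le V\le\alpha_2\norm x^p$ satisfied \eqref{ineq} near the origin, even for a single $t_0$. Since $x(t_0)=Rx_0$, evaluation at $t=t_0$ gives
\[
V(t_0,Rx_0)\le V(t_0,x_0)-\varepsilon\alpha_3\norm{Rx_0}^p .
\]
Iterating $j$ times from a sufficiently small $x_0\neq0$, we find $\varepsilon\alpha_3|R|^{jp}\le\alpha_2$. This fails for large $j$, because $|R|>1$.
\end{example}

\section{A Useful Inequality and Non-Strict Lyapunov Functions}

Condition (a) can sometimes be checked without solving the system. Let $P$ be symmetric and positive definite, and write $\norm x_P^2=x^\intercal Px$. The usual tool for quadratic Lyapunov functions is the inequality $\D_{t_0}\norm y_P^2\le2y^\intercal P\,\D_{t_0}y$ \cite{alikhanov,ADG,MD}. The next lemma is an averaged version for the Caputo derivative. It retains a positive term which disappears at $\alpha=1$.

\begin{lemma}\label{gain}
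Let $y=\xi+I^\alpha_0h$, where $\norm{h(t)}\le Ke^{c_0t}$ with $c_0>0$, and let $c>2c_0$. Then
\[
\frac2{c^\alpha}\int_0^\infty e^{-ct}y^\intercal Ph\,dt\ge\int_0^\infty e^{-ct}\Big(\norm y_P^2-\norm\xi_P^2+(2^{1-\alpha}-1)\norm{y-\xi}_P^2\Big)dt .
\]
\end{lemma}

\begin{proof}
Put $v=y-\xi$. The Laplace transforms satisfy $\hat h(z)=z^\alpha\hat v(z)$ for $\operatorname{Re}z>c_0$. Concavity of $\log\cos$ gives $\operatorname{Re}(z^\alpha)\ge(\operatorname{Re}z)^\alpha$ in the right half-plane. Plancherel's theorem on the line $\operatorname{Re}z=c/2$ therefore yields
\[
\int_0^\infty e^{-ct}v^\intercal Ph\,dt\ge(c/2)^\alpha\int_0^\infty e^{-ct}\norm v_P^2\,dt .
\]
Evaluation at $z=c$ yields $\int_0^\infty e^{-ct}\xi^\intercal Ph\,dt=c^\alpha\int_0^\infty e^{-ct}\xi^\intercal Pv\,dt$. Add the two relations and use $2\xi^\intercal Pv=\norm y_P^2-\norm\xi_P^2-\norm v_P^2$.
\end{proof}

The following criterion is modeled on that of Morgan and Narendra \cite{MN} for ordinary equations with a symmetric semidefinite matrix. In the fractional case symmetry is not needed.

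\begin{thm}\label{weak}
Assume {\rm(H1)--(H3)}, and suppose that $x^\intercal Pf(t,x)\le0$ for all $t\ge0$ and all $x$ near $0$. The origin is uniformly Mittag-Leffler stable with exponent one if and only if there are $T,\delta>0$ such that
\begin{equation}\label{excite}
\max_{0\le\tau\le T}\Big\lVert\int_s^{s+\tau}\At(t)\xi\,dt\Big\rVert\ge\delta\qquad\text{for all }s\ge0\text{ and }\norm\xi=1.
\end{equation}
If $\varepsilon>0$, this is equivalent to the existence of $T,\delta>0$ such that
\begin{equation}\label{exciteABC}
\int_s^{s+T}A(t)^\intercal A(t)\,dt\ge\delta\,\Id\qquad\text{for all }s\ge0.
\end{equation}
\end{thm}

\begin{proof}
By (H3), $x^\intercal PA(t)x\le0$ for all $x$. Writing $\xi=x-\varepsilon Ax$, that is $x=R\xi$, we find
\begin{equation}\label{dissip}
\xi^\intercal P\At\xi=\rho\,x^\intercal PAx-\rho\varepsilon\norm{Ax}_P^2\le-\rho\varepsilon\norm{AR\xi}_P^2\le0.
\end{equation}
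For $s\ge0$ and a unit vector $\xi$, put
\[
y=\Psi(\cdot,s)\xi,\qquad v=y-\xi,\qquad H(t)=\int_s^t\At(\tau)\xi\,d\tau .
\]
Then
\begin{equation}\label{vH}
v=I^\alpha_s(\At\xi)+I^\alpha_s(\At v),\qquad H=I^{1-\alpha}_sv-I^1_s(\At v).
\end{equation}

Assume \eqref{excite}. The function $H$ is $\Lambda$-Lipschitz and $H(s)=0$. With \eqref{vH}, this gives
\[
\frac{\delta^2}{2\Lambda}\le\int_s^{s+T}\norm H\le\big(k_{2-\alpha}(T)+\Lambda T\big)\int_s^{s+T}\norm v .
\]
By \eqref{PhiPsi} we can fix $c$, independent of $s$ and $\xi$, so large that Lemma \ref{gain} applies to $h=\At y$. The last display and the Cauchy--Schwarz inequality give $\int_s^\infty e^{-c(t-s)}\norm v_P^2\,dt\ge\delta_1$, with $\delta_1>0$ independent of $s$ and $\xi$. Lemma \ref{gain} and \eqref{dissip} now imply
\[
\int_s^\infty e^{-c(t-s)}\norm y_P^2\,dt\le\Big(\frac1c-\frac{(2^{1-\alpha}-1)\delta_1}{\norm P}\Big)\norm\xi_P^2 .
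\]
This is condition (a) of Theorem \ref{main} for the linear Caputo system with matrix $\At$. Hence \eqref{cesaro} holds for $\Psi$, and by \eqref{PhiPsi} also for $\Phi$. Corollary \ref{nonlinear} gives the stability.

Conversely, suppose that \eqref{excite} fails for all $T$ and $\delta$. Fix $T$. For each $\delta>0$ there are $s$ and $\xi$ with $\norm H\le\delta$ on $[s,s+T]$. In the integral $I^\alpha_s(\At\xi)(t)$, estimate the part with $\tau\ge t-\delta$ directly and integrate the rest by parts. This gives
\[
\norm{I^\alpha_s(\At\xi)}\le\Lambda k_{\alpha+1}(\delta)+2\delta k_\alpha(\delta)\le K\delta^\alpha\qquad\text{on }[s,s+T].
\]
By \eqref{vH} and Gronwall's inequality, $\norm{v(s+T)}\le K\delta^\alpha E_\alpha(\Lambda T^\alpha)$. Letting $\delta\to0$, we get $\sup_s\norm{\Psi(s+T,s)}\ge1$ for every $T$. By Lemma \ref{limit} and \eqref{PhiPsi}, this is incompatible with \eqref{ML}.

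Finally let $\varepsilon>0$. Since $A\xi=(\Id-\varepsilon A)AR\xi$, inequality \eqref{dissip} gives $\norm{A\xi}^2\le-K\xi^\intercal P\At\xi$. Integrating, we see that \eqref{exciteABC} implies \eqref{excite}, with a different $\delta$. The converse follows from $\norm{\At\xi}\le\rho L\norm{A\xi}$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Mittag-Leffler Observers for Time-Varying Systems}

The observers of \cite{MD} have constant system matrices and a strict quadratic Lyapunov inequality, which bounds the error by the square root of a Mittag-Leffler function. Here we allow variable matrices and a non-strict inequality. Consider
\[
\D_{t_0}x=A(t)x+u(t),\qquad z=C(t)x+\nu(t),
\]
where $A$ and $C$ are bounded, $u$ is a known locally bounded input, $z$ is the measured output, and $\nu$ is bounded noise. Assume that $A(t)^\intercal P+PA(t)\le0$ for a constant symmetric $P>0$. We use the Luenberger-type observer
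\[
\D_{t_0}\hat x=A(t)\hat x+u(t)+P^{-1}C(t)^\intercal\big(z-C(t)\hat x\big).
\]
The error $e=x-\hat x$, with datum $e_0$, satisfies
\begin{equation}\label{error}
\D_{t_0}e=\bar A(t)e-P^{-1}C(t)^\intercal\nu(t),\qquad\bar A=A-P^{-1}C^\intercal C.
\end{equation}

\begin{thm}\label{observer}
In this setting, suppose that $\varepsilon>0$, or that $\varepsilon=0$ and $A\equiv0$. There is $M$ such that
\begin{equation}\label{obsbound}
\norm{e(t)}\le M\norm{e_0}E_\alpha\left(-(t-t_0)^\alpha\right)+M\sup_{\tau\ge t_0}\norm{\nu(\tau)}
\end{equation}
for all $t\ge t_0\ge0$, $e_0\in\R^n$ and $\nu$, if and only if there are $T,\delta>0$ such that
\begin{equation}\label{PE}
\int_s^{s+T}\big(A^\intercal A+C^\intercal C\big)\,dt\ge\delta\,\Id\qquad\text{for all }s\ge0.
\end{equation}
\end{thm}

\begin{proof}
We have $\norm{C\xi}^2\le-\xi^\intercal P\bar A\xi$. In particular $\norm{(\Id-\varepsilon\bar A)\xi}_P\ge\norm\xi_P$, so the vector field $\bar A(t)e$ satisfies all hypotheses of Theorem \ref{weak}. By Theorems \ref{rate} and \ref{main}, estimate \eqref{obsbound} is equivalent to uniform Mittag-Leffler stability with exponent one of \eqref{error} for $\nu=0$. It remains to compare the excitation conditions.

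For $\norm\xi=1$, the inequality above and the boundedness of $A$ and $C$ give
\[
\norm{A\xi}^2+\norm{C\xi}^2\le K\norm{\bar A\xi},\qquad
\norm{\bar A\xi}^2\le K\big(\norm{A\xi}^2+\norm{C\xi}^2\big).
\]
By the Cauchy--Schwarz inequality, \eqref{PE} is equivalent to \eqref{exciteABC} for $\bar A$. This settles the case $\varepsilon>0$. If $\varepsilon=0$ and $A\equiv0$, then
\[
\int_s^{s+T}\norm{C\xi}^2\,dt=-\xi^\intercal P\int_s^{s+T}\bar A\xi\,dt,\qquad\norm{\bar A\xi}\le K\norm{C\xi}.
\]
Hence \eqref{PE} is equivalent to \eqref{excite} for the matrix $\rho\bar A$.
\end{proof}

\begin{rem}
For $A\equiv0$ and $u\equiv0$, the state is a constant parameter and the observer is the fractional gradient estimator. Condition \eqref{PE} is then classical persistent excitation. It is therefore necessary and sufficient for \eqref{obsbound}, with either derivative. Convergence conditions for the Caputo gradient estimator were obtained earlier by Gallegos and Duarte-Mermoud \cite{GDgradient,GDrobust}.
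\end{rem}

\section{Conclusion}

The restart formula takes the place of the composition law that fractional systems lack. For ABC and Caputo systems satisfying (H1)--(H3), it turns an averaged Lyapunov inequality into an exact test for uniform Mittag-Leffler stability with exponent one. It also raises the rate obtained from the pointwise inequality, when that inequality holds at every initial time, from $t^{-\alpha/a}$ to the optimal $t^{-\alpha}$. We have not optimized the constant $M$. The proofs use differentiability at the origin to pass to the linearized system, and we do not know whether Theorem \ref{pointwise} remains true for vector fields that are only Lipschitz.

\begin{thebibliography}{99}

\bibitem{diethelm} K. Diethelm, The Analysis of Fractional Differential Equations, Lecture Notes in Math. 2004, Springer, 2010.

\bibitem{AB} A. Atangana, D. Baleanu, New fractional derivatives with nonlocal and non-singular kernel: theory and application to heat transfer model, Thermal Science 20 (2016) 763--769.

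\bibitem{BF} D. Baleanu, A. Fernandez, On some new properties of fractional derivatives with Mittag-Leffler kernel, arXiv:1712.01762.

\bibitem{LCP} Y. Li, Y. Chen, I. Podlubny, Mittag-Leffler stability of fractional order nonlinear dynamic systems, Automatica 45 (2009) 1965--1969.

\bibitem{MD} O. Mart\'inez-Fuentes, S. M. Delf\'in-Prieto, Stability of fractional nonlinear systems with Mittag-Leffler kernel and design of state observers, arXiv:2009.06870.

\bibitem{TT} H. T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems by Lyapunov direct method, arXiv:1712.02921.

\bibitem{CTT} N. D. Cong, H. T. Tuan, H. Trinh, On asymptotic properties of solutions to fractional differential equations, arXiv:1810.12520.

\bibitem{GDconverse} J. A. Gallegos, M. A. Duarte-Mermoud, Converse theorems in Lyapunov's second method and applications for fractional order systems, Turkish J. Math. 43 (2019) 1626--1639.

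\bibitem{SZ} Z. Shi, H.-C. Zhou, A weakly singular Volterra integral equation and the fractional Lyapunov asymptotic stability theorem, arXiv:2611.25694.

\bibitem{VZ} V. Vergara, R. Zacher, Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods, SIAM J. Math. Anal. 47 (2015) 210--239.

\bibitem{ignat} L. I. Ignat, Energy methods and optimal decay for time-fractional equations, arXiv:2611.07185.

\bibitem{matignon} D. Matignon, Stability results for fractional differential equations with applications to control processing, in: Computational Engineering in Systems Applications, Vol. 2, Lille, 1996, pp. 963--968.

\bibitem{CDT} N. D. Cong, T. S. Doan, H. T. Tuan, Asymptotic stability of linear fractional systems with constant coefficients and small time dependent perturbations, arXiv:1601.06538.

\bibitem{GDrobust} J. A. Gallegos, M. A. Duarte-Mermoud, Robustness and convergence of fractional systems and their applications to adaptive schemes, arXiv:1609.05544.

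\bibitem{khalil} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{datko} R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, SIAM J. Math. Anal. 3 (1972) 428--445.

\bibitem{AP} D. Aeyels, J. Peuteman, A new asymptotic stability criterion for nonlinear time-variant differential equations, IEEE Trans. Automat. Control 43 (1998) 968--971.

\bibitem{miller} R. K. Miller, Asymptotic stability properties of linear Volterra integrodifferential equations, J. Differential Equations 10 (1971) 485--506.

\bibitem{HM} Y. Hino, S. Murakami, Total stability and uniform asymptotic stability for linear Volterra equations, J. London Math. Soc. 43 (1991) 305--312.

\bibitem{GKMR} R. Gorenflo, A. A. Kilbas, F. Mainardi, S. V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer, 2014.

\bibitem{simon} T. Simon, Comparing Fr\'echet and positive stable laws, Electron. J. Probab. 19 (2014), no. 16.

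\bibitem{DGGS} K. Diethelm, R. Garrappa, A. Giusti, M. Stynes, Why fractional derivatives with nonsingular kernels should not be used, Fract. Calc. Appl. Anal. 23 (2020) 610--634.

\bibitem{AlB} M. Al-Refai, D. Baleanu, On an extension of the operator with Mittag-Leffler kernel, Fractals 30 (2022) 2240129.

\bibitem{CL} C. Chen, M. Li, On fractional resolvent operator functions, Semigroup Forum 80 (2010) 121--142.

\bibitem{PL} J. Peng, K. Li, A novel characteristic of solution operator for the fractional abstract Cauchy problem, J. Math. Anal. Appl. 385 (2012) 786--796.

\bibitem{alikhanov} A. A. Alikhanov, A priori estimates for solutions of boundary value problems for fractional-order equations, Differ. Equ. 46 (2010) 660--666.

\bibitem{ADG} N. Aguila-Camacho, M. A. Duarte-Mermoud, J. A. Gallegos, Lyapunov functions for fractional order systems, Commun. Nonlinear Sci. Numer. Simul. 19 (2014) 2951--2957.

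\bibitem{MN} A. P. Morgan, K. S. Narendra, On the uniform asymptotic stability of certain linear nonautonomous differential equations, SIAM J. Control Optim. 15 (1977) 5--24.

\bibitem{GDgradient} J. A. Gallegos, M. A. Duarte-Mermoud, Convergence of fractional adaptive systems using gradient approach, ISA Trans. 69 (2017) 31--42.

\end{thebibliography}

\end{document}
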